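\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bD}{\bar{\mathcal{D}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Res}{\operatorname{Res}}

\title{Optimal Convergence Exponents for Equivariant Regularization-by-Denoising with a Nonexpansive Group Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we determine, up to logarithmic factors, how many denoiser calls equivariant regularization-by-denoising (eRED) needs over a continuous group of transformations. We consider convex three-composite problems with an eRED term. We assume that a primal-dual solution exists, that the denoiser is Lipschitz with a nonexpansive group average, and that the orbits of feasible images have quantization dimension at most $s$. A variance-reduced stochastic primal-dual algorithm then reaches expected residual $\tilde O(K^{-1/2-1/(s+2)})$ with $K$ denoiser calls. If the denoiser itself is nonexpansive, the rate improves to $\tilde O(K^{-1/2-1/\max\{s,2\}})$, which is $\tilde O(1/K)$ for planar rotations. For every integer $s\ge1$ we prove that no randomized algorithm improves either exponent when the image dimension is unrestricted. For finite groups of order $N\le K$ and expansive denoisers, the same construction gives a lower bound of order $\sqrt N/K$, again tight up to logarithms.
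\end{abstract}

\section{Introduction}

Tomographic reconstruction commonly leads to objectives of the form
\begin{equation}\label{obj}
\min_{x\in\R^d}\ \sum_{i=1}^n f_i(A_ix)+g(x)+h(x),
\end{equation}
where all functions are proper, convex and lower-semicontinuous, $f_i$ and $g$ are accessed through proximal operators, and $h$ has an $L_h$-Lipschitz gradient. Regularization-by-denoising \citep{red} adds a learned prior by inserting $\lambda(x-\D(x))$ into the optimality condition, where $\D$ is a denoiser and $\lambda>0$. The equivariant version \citep{terris} takes a compact group $G$, acting continuously by orthogonal matrices $\T_r$, and replaces $\D$ by its Haar average
\[
\bD(x)=\int_G\D_r(x)\,dr,\qquad \D_r(x):=\T_r^{-1}\D(\T_rx).
\]
In general $\bD$ is not a gradient, so there is no longer an objective to minimize. With $A=(A_i)_i$ and $f^*(y)=\sum_if_i^*(y_i)$, the reconstruction is defined by the inclusion
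\begin{equation}\label{incl}
0\in\F(x,y):=\begin{pmatrix}\partial g(x)+\nabla h(x)+\lambda(x-\bD(x))+A^Ty\\ \partial f^*(y)-Ax\end{pmatrix}.
\end{equation}
We measure the accuracy of $z=(x,y)$ by the residual $\Res(z):=\operatorname{dist}(0,\F(z))$.

\citet{tos} combined the splitting of \citet{condat} and \citet{vu} with the stochastic primal-dual hybrid gradient method \citep{spdhg}. They proved an ergodic $O(1/K)$ rate for the resulting TOS-SPDHG algorithm on \eqref{obj}. Their best reconstructions came from TOS-SPDHG-eRED, which draws one transformation per iteration and is not covered by their theorem. The noise from sampling a data block vanishes at a solution, whereas the noise from sampling a transformation does not. It is therefore unclear whether any algorithm can keep the $1/K$ rate once the prior is equivariant.

Existing analyses of eRED treat it as a stochastic gradient method for an explicit, possibly nonconvex, objective \citep{renaud,hurault}. For monotone problems, methods that only use a bound on the variance reach residuals of order $K^{-1/2}$ at best \citep{chenluo}. For a finite group, variance reduction gives $\tilde O(\sqrt{|G|}/K)$ \citep{am,cad}, but this says nothing about continuous rotations or translations. Proximity between samples has been used to speed up strongly convex minimization \citep{hofmann,jms}. We know of no earlier rate better than $K^{-1/2}$ for \eqref{incl} over an infinite group.

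In this work we find the optimal exponents when $\bD$ is nonexpansive. They depend on the dimension $s$ of the orbits $\{\T_rx:r\in G\}$ of feasible images (Definition~\ref{dim}), and on whether $\D$ is already nonexpansive before averaging. Up to logarithms, the best dimension-free residual after $K$ denoiser calls is
\begin{equation}\label{rates}
K^{-\frac12-\frac1{\max\{s,2\}}}\quad\text{if $\D$ is nonexpansive},\qquad
K^{-\frac12-\frac1{s+2}}\quad\text{if $\D$ is only Lipschitz}.
\end{equation}
The upper bounds hold for all $s>0$ and are attained by a modification of TOS-SPDHG-eRED. The lower bounds hold for all integers $s\ge1$ and all randomized algorithms.

Thus, for a nonexpansive denoiser, equivariance leaves the $1/K$ rate intact exactly when $s\le2$. The second case in \eqref{rates} matters because one motivation for averaging is that it can lower the Lipschitz constant \citep{terris}. If stability comes only from the averaging, the $1/K$ rate is lost for every $s\ge1$. For planar rotations the optimal rate is then $K^{-5/6}$.

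\section{Stochastic primal-dual three operator splitting with orbit quadrature}

We first recall TOS-SPDHG-eRED, with scalar step sizes and uniform serial sampling. Write $\prox_g^\tau(x)=\arg\min_u g(u)+\|u-x\|^2/(2\tau)$. After drawing a block $j_k$ and a transformation $r_k$, it sets
\[
x^{k+1}=\prox_g^\tau\big(x^k-\tau[A^T\bar y^k+\nabla h(x^k)+\lambda(x^k-\D_{r_k}(x^k))]\big),
\]
then updates the dual block $j_k$ and extrapolates it to obtain $\bar y^{k+1}$.

No fixed $\tau$ works for all the problems we consider. Take $d=2$, $A=0$, $g=h=0$ and $\lambda=1$, and let $G$ be generated by a reflection. Let $\D(x)=(1-\eta)x+x^\perp$, where $x^\perp$ is $x$ rotated by a right angle. Then $\bD=(1-\eta)I$, yet $\|x^{k+1}\|^2=((1-\tau\eta)^2+\tau^2)\|x^k\|^2$. This diverges for small $\eta>0$.

Our modification uses the fact that nearby points of an orbit have nearby denoised values. An \emph{$M$-point quantizer} with error $e_M$ is a measurable map $(x,r)\mapsto\pi_x(r)\in\R^d$ which takes at most $M$ values for each $x$, and satisfies
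\[
\int_G\|\T_rx-\pi_x(r)\|^2dr\le e_M^2\qquad\text{for all }x\in\operatorname{dom}g .
\]
For rotations, one can round the angle to a multiple of $2\pi/M$. With independent Haar samples $r_1,\dots,r_m$, define
\begin{equation}\label{quad}
Q_m(w):=\int_G\T_r^{-1}\D(\pi_w(r))\,dr+\frac1m\sum_{l=1}^m\T_{r_l}^{-1}\big[\D(\T_{r_l}w)-\D(\pi_w(r_l))\big].
\end{equation}
This is the classical combination of approximation and Monte Carlo integration, whose optimal rates go back to \citet{bakhvalov}. The integral applies known linear maps to $M$ denoiser outputs, so \eqref{quad} takes at most $M+m$ calls. If $\D$ is $\Lambda$-Lipschitz and $w\in\operatorname{dom}g$, then
\begin{equation}\label{var}
\E Q_m(w)=\bD(w),\qquad \E\|Q_m(w)-\bD(w)\|^2\le\Lambda^2e_M^2/m .
\end{equation}

We state the algorithm for the regularized inclusion $0\in\F(z)+\alpha(z-c)$, where $\alpha>0$ and $c=(c_x,c_y)$. Put $g_\alpha=g+\frac\alpha2\|\cdot-c_x\|^2$ and $f^*_{i,\alpha}=f_i^*+\frac\alpha2\|\cdot-c_{y,i}\|^2$. An integer $\Theta$ determines the step sizes $\tau=1/(\alpha\Theta)$ and $\sigma=n\tau$. All random draws are independent.
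\begin{eqnarray*}
&&\textbf{TOS-SPDHG-eRED-VR}-\text{Initialize }x^0\in\operatorname{dom}g,\ \bar y^0=y^0,\ w^0=x^0,\ Q^0=Q_M(x^0)\\
&&\text{For }k=0,1,2,\dots\\
&&\left\lfloor
\begin{array}{l}
\text{Draw }j_k\in\{1,\dots,n\}\text{ uniformly, and }r_k\sim G\\
\hat\D^k=\D_{r_k}(x^k)-\D_{r_k}(w^k)+Q^k\\
x^{k+1}=\prox_{g_\alpha}^\tau\big(x^k+\frac1M(w^k-x^k)-\tau[A^T\bar y^k+\nabla h(x^k)+\lambda(x^k-\hat\D^k)]\big)\\
y_i^{k+1}=\begin{cases}\prox^\sigma_{f^*_{i,\alpha}}(y_i^k+\sigma A_ix^{k+1})&\text{if }i=j_k\\ y_i^k&\text{otherwise}\end{cases}\\
\bar y^{k+1}=y^{k+1}+n(y^{k+1}-y^k)\\
(w^{k+1},Q^{k+1})=\begin{cases}(x^k,Q_M(x^k))&\text{with probability }1/M\\ (w^k,Q^k)&\text{otherwise}\end{cases}
\end{array}\right.
\end{eqnarray*}
An iteration uses one data block and, in expectation, at most four denoiser calls. The randomly refreshed snapshot $w^k$ comes from loopless SVRG \citep{hofmann,khr}. The pull towards the snapshot follows \citet{katyusha} and \citet{am}. Here it also absorbs the quadrature error, which stays frozen between refreshes.

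\subsection{Extension to the unregularized problem}\label{stages}

To solve \eqref{incl} we use recursive regularization \citep{az18,chenluo}. Let $z_{-1}$ be a starting point whose primal part lies in $\operatorname{dom}g$, and let $R$ bound its distance to a solution. Define
\[
L=L_h+\lambda(1+\Lambda),\qquad \chi=n\max_i\|A_i\|,\qquad \kappa=(L+\chi)R/\varepsilon,\qquad J=\lceil\log_2\kappa\rceil,
\]
where the target accuracy $\varepsilon$ is small enough that $\kappa\ge2$.

Set $c_0=z_{-1}$. Stage $j=0,\dots,J$ runs the algorithm from $z_{j-1}$ for $\lceil3\Theta\log(8MJ^2)\rceil$ iterations, with $\alpha_j=2^j\varepsilon/R$ and centre $c_j$. Its last iterate is $z_j=(x_j,y_j)$, and the next centre is $c_{j+1}=(c_j+z_j)/2$. All stages have the same length, and the step sizes halve from one stage to the next.

The output is obtained by one forward-backward step. Write
\[
B=\nabla h+\lambda(I-\bD),\qquad F(x,y)=(Bx+A^Ty,\,-Ax).
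\]
Let $\hat F$ be $F(z_J)$ with $\bD(x_J)$ replaced by $Q_\Theta(x_J)$. We return $\hat z=\prox^{1/\alpha_J}_{g\oplus f^*}(z_J-\hat F/\alpha_J)$.

\section{Convergence Analysis for TOS-SPDHG-eRED-VR}

The group enters our bounds only through the quantization errors.

\begin{definition}[Orbit dimension]\label{dim}
The orbits have dimension at most $s>0$ if, for some $\Omega$ and every $M$, a quantizer with $e_M\le\Omega M^{-1/s}$ is available.
\end{definition}

Throughout this section, $f_i$, $g$ and $h$ are as in \eqref{obj}, the inclusion \eqref{incl} has a solution, $\D$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, and $\bD$ is nonexpansive. We use the following standard facts \citep{bc}. The operator $\F$ is maximal monotone, and $B$ is cocoercive:
\begin{equation}\label{coco}
\|Bx-Bx'\|^2\le L\la Bx-Bx',x-x'\ra .
\end{equation}
Each $B_r:=\nabla h+\lambda(I-\D_r)$ is $L$-Lipschitz. If $\Lambda=1$, each $B_r$ also satisfies \eqref{coco}.

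\subsection{Convergence analysis}

The result rests on two lemmas. The first shows that one stage behaves like a stochastic method whose noise level is $Le_M$.

\begin{lemma}\label{one}
Let $z^\circ$ be the zero of $\F+\alpha(\cdot-c)$. Suppose that $M\ge8$ and $\Theta\ge\max\{M,n,16(L+\chi)/\alpha\}$. If $\Lambda>1$, suppose also that $\Theta\ge4L\sqrt M/\alpha$. Then the iterates $z^k=(x^k,y^k)$ satisfy
\[
\E\|z^k-z^\circ\|^2\le Me^{-k/(3\Theta)}\|z^0-z^\circ\|^2+\frac{20L^2e_M^2}{\alpha^2\Theta}.
\]
\end{lemma}

The second converts the errors of the stages into a residual.

\begin{lemma}\label{two}
Let $z_j^\circ$ be the zero of $\F_j:=\F+\alpha_j(\cdot-c_j)$. Put $d_j=\|z_j-z_j^\circ\|$ and $d_{-1}=R$. Then $\|z_{j-1}-z_j^\circ\|\le d_{j-1}$ for $0\le j\le J$, and
\[
\Res(\hat z)\le2\varepsilon+2\sum_{j=0}^{J-1}\alpha_jd_j+6\alpha_Jd_J+3\|\hat F-F(z_J)\| .
\]
\end{lemma}

\begin{theorem}\label{upper}
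Under the assumptions of this section, fix $M\ge8$ and an $M$-point quantizer. Let
\[
\Theta=\Big\lceil\max\Big\{M,\ n,\ 16\kappa,\ \frac{20J^2L^2e_M^2}{\varepsilon^2},\ \frac{4\sqrt M\,LR}{\varepsilon}\Big\}\Big\rceil,
\]
where the last entry is omitted if $\Lambda=1$. Then the method of Section~\ref{stages} satisfies $\E\Res(\hat z)\le14\varepsilon$. Its number of iterations and its expected number of denoiser calls are both $O(\Theta J\log(MJ))$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that the orbits have dimension at most $s$. With $K$ iterations and expected denoiser calls, one obtains
\[
\E\Res(\hat z)=\tilde O\big(K^{-\frac12-\frac1{\max\{s,2\}}}\big)\ \text{ if }\Lambda=1,\qquad
\E\Res(\hat z)=\tilde O\big(K^{-\frac12-\frac1{s+2}}\big)\ \text{ if }\Lambda>1 .
\]
The notation hides powers of $\log K$ and constants depending on $L,\chi,n,R,\Omega,s$, but not on $d$.

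If instead $G$ is finite of order $N$, expected residual $\varepsilon$ costs $\tilde O(n+N+\kappa)$ calls for $\Lambda=1$, and $\tilde O(n+N+\kappa+\sqrt N LR/\varepsilon)$ calls for $\Lambda>1$.
\end{corollary}

\subsection{Convergence proof}

\begin{proof}[Proof of Lemma~\ref{one}]
Put $\rho=1/M$ and $a=\alpha\tau=1/\Theta$. The hypotheses give $a\le\rho\le1/8$, $na\le1$ and $\tau(L+\chi)\le1/16$.

Fix $k$. We write $x,w,y,\bar y$ for the errors $x^k-x^\circ$, $w^k-x^\circ$, $y^k-y^\circ$, $\bar y^k-y^\circ$. A superscript $+$ marks iteration $k+1$, and $\E_k$ conditions on the past. Define
\[
\beta_x=\la Bx^k-Bx^\circ,x\ra\ge0,\qquad \beta_w=\la Bw^k-Bx^\circ,w\ra\ge0,\qquad \Delta=\tau A^T(\bar y^k-y^k).
\]

\emph{Primal step.} Let $v=\nabla h(x^k)+\lambda(x^k-\hat\D^k)-Bx^\circ$. Strong monotonicity of $\partial g_\alpha$ gives
\[
\la(1-\rho)x+\rho w-x^+-\tau(A^T\bar y+v),\,x^+\ra\ge a\|x^+\|^2 .
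\]
Expand the inner products of $x-x^+$ and $w-x^+$ with $x^+$, and use $\|w-x^+\|^2\ge\frac12\|x-w\|^2-\|x^+-x\|^2$. This yields
\begin{equation}\label{primal}
(1+2a)\|x^+\|^2\le(1-\rho)\|x\|^2+\rho\|w\|^2-\tfrac34\|x^+-x\|^2-\tfrac\rho2\|x-w\|^2-2\tau\la A^T\bar y+v,x^+\ra .
\end{equation}

\emph{Denoiser term.} Decompose $v=(Bx^k-Bx^\circ)+\xi+\zeta$, where
\[
\xi=\lambda(\bD(w^k)-Q^k),\qquad \zeta=(B_{r_k}x^k-B_{r_k}w^k)-(Bx^k-Bw^k).
\]
Here $\E_k\zeta=0$ and $\E_k\|\zeta\|^2\le\int\|B_rx^k-B_rw^k\|^2dr$. If $\Lambda=1$, inserting $B_rx^\circ$ and applying \eqref{coco} to $B_r$ bounds this integral by $2L(\beta_x+\beta_w)$. If $\Lambda>1$, it is at most $L^2\|x-w\|^2$, and the extra hypothesis gives $\tau^2L^2\le\rho/16$. In both cases
\[
4\tau^2\E_k\|\zeta\|^2\le\tfrac\tau2(\beta_x+\beta_w)+\tfrac\rho4\|x-w\|^2 .
\]
Young's inequality and \eqref{coco} give
\begin{align*}
-2\tau\la v,x^+\ra&\le-2\tau\la v,x\ra+\tfrac14\|x^+-x\|^2+4\tau^2\|v\|^2,\\
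4\tau^2\E_k\|v\|^2&\le\tfrac\tau2\beta_x+8\tau^2\|\xi\|^2+4\tau^2\E_k\|\zeta\|^2,\\
-2\tau\E_k\la v,x\ra&\le-2\tau\beta_x-2\tau\la\xi,w\ra+\tfrac\rho4\|x-w\|^2+4M\tau^2\|\xi\|^2 .
\end{align*}
With $\mathcal E_k:=5M\tau^2\|\xi\|^2-2\tau\la\xi,w\ra$, these four bounds combine to
\begin{equation}\label{forward}
-2\tau\E_k\la v,x^+\ra\le\tfrac14\E_k\|x^+-x\|^2+\tfrac\rho2\|x-w\|^2-\tau\beta_x+\tfrac\tau2\beta_w+\mathcal E_k .
\end{equation}
Conditionally on $w^k$ and on the time of the last refresh, $Q^k$ has the law of $Q_M(w^k)$. So \eqref{var} gives $\E\la\xi,w\ra=0$ and $\E\,\mathcal E_k\le5\tau^2L^2e_M^2$.

\emph{Dual step.} This part follows \citet{spdhg}. Let $\hat y$ be the error that would result from updating every block. Strong monotonicity gives
\[
(1+2na)\|\hat y\|^2\le\|y\|^2-\|\hat y-y\|^2+2n\tau\la Ax^+,\hat y\ra .
\]
Averaging over $j_k$, which is independent of $x^+$, we have
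\[
\E_{j_k}\|y^+\|^2=(1-\tfrac1n)\|y\|^2+\tfrac1n\|\hat y\|^2,\quad
\E_{j_k}\|y^+-y\|^2=\tfrac1n\|\hat y-y\|^2,\quad
\E_{j_k}\Delta^+=\tau A^T(\hat y-y).
\]
Also $\|\Delta^+\|\le\tau\chi\|y^+-y\|\le\frac12\|y^+-y\|$. Therefore
\begin{equation}\label{dual}
\E_k\big[(1+2na)\|y^+\|^2+4\|\Delta^+\|^2-2\la x^+,\Delta^+\ra\big]\le(1+2na-2a)\|y\|^2+2\tau\E_k\la A^Ty,x^+\ra .
\end{equation}
The coupling terms in \eqref{primal} and \eqref{dual} sum to
\begin{equation}\label{couple}
-2\la\Delta,x^+\ra\le-2\la\Delta,x\ra+\tfrac12\|x^+-x\|^2+2\|\Delta\|^2 .
\end{equation}

\emph{Lyapunov function.} Let
\[
\Psi_k=(1+2a)\|x\|^2-2\la x,\Delta\ra+4\|\Delta\|^2+(1+2na)\|y\|^2+(1+Ma)\|w\|^2+\tau M\beta_w .
\]
The refresh changes the last two terms, in conditional expectation, by $(\rho+a)(\|x\|^2-\|w\|^2)+\tau(\beta_x-\beta_w)$. Adding this to \eqref{primal}--\eqref{couple} gives
\[
\E_k\Psi_{k+1}\le\Psi_k-\big(a\|x\|^2+2\|\Delta\|^2+2a\|y\|^2+a\|w\|^2+\tfrac\tau2\beta_w\big)+\mathcal E_k .
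\]
Moreover,
\[
\tfrac34(\|x\|^2+\|y\|^2)\le\Psi_k\le3\|x\|^2+5\|\Delta\|^2+3\|y\|^2+2\|w\|^2+\tau M\beta_w .
\]
Hence $\E\Psi_{k+1}\le(1-a/3)\E\Psi_k+5\tau^2L^2e_M^2$. Initially $\Delta=0$, $w=x$ and $\beta_w\le L\|x\|^2$, so
\[
\Psi_0\le(\tfrac{13}4+\tfrac M{16})\|z^0-z^\circ\|^2\le\tfrac M2\|z^0-z^\circ\|^2 .
\]
Unrolling the recursion and using $\tau^2/a=1/(\alpha^2\Theta)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{two}]
Let $p$ be a zero of a maximal monotone operator, and let $z'$ be its resolvent at $z$. Firm nonexpansiveness gives
\[
\|z-z'\|\le\|z-p\|,\qquad \|z+p-2z'\|\le\|z-p\|.
\]
The point $z_0^\circ$ is the resolvent of $\F/\alpha_0$ at $z_{-1}$. Since $\F_{j+1}=\F_j+\alpha_j(\cdot-z_j)$, the point $z^\circ_{j+1}$ is the resolvent of $\F_j/\alpha_j$ at $z_j$. This proves the first claim.

The vectors $u_j=\alpha_j(c_j-z_j^\circ)\in\F(z_j^\circ)$ satisfy $\|u_0\|\le\varepsilon$ and $u_{j+1}-u_j=\alpha_j(z_j+z_j^\circ-2z_{j+1}^\circ)$. Hence $\|u_J\|\le\varepsilon+\sum_{j=0}^{J-1}\alpha_jd_j$.

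The map $F$ is Lipschitz with constant $L+\|A\|\le\alpha_J$, and
\[
z_J^\circ=\prox^{1/\alpha_J}_{g\oplus f^*}\big(z_J^\circ-(F(z_J^\circ)-u_J)/\alpha_J\big).
\]
Put $\eta=\|\hat F-F(z_J)\|$. As the proximal operator is nonexpansive, $\alpha_J\|\hat z-z_J\|\le3\alpha_Jd_J+\|u_J\|+\eta$. Finally, $\alpha_J(z_J-\hat z)-\hat F+F(\hat z)$ belongs to $\F(\hat z)$ and has norm at most $2\alpha_J\|\hat z-z_J\|+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper} and Corollary~\ref{cor}]
Since $\alpha_j\ge\varepsilon/R$, Lemma~\ref{one} applies at every stage. With Lemma~\ref{two} it gives
\[
\alpha_j^2\E d_j^2\le\frac{\alpha_j^2\E d_{j-1}^2}{8J^2}+\frac{\varepsilon^2}{J^2}.
\]
We have $\alpha_0d_{-1}=\varepsilon$ and $\alpha_j=2\alpha_{j-1}$, so induction yields $\alpha_j^2\E d_j^2\le2\varepsilon^2/J^2$. By \eqref{var}, $\E\|\hat F-F(z_J)\|^2\le\varepsilon^2/20$. Lemma~\ref{two} now gives
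\[
\E\Res(\hat z)\le(2+8\sqrt2+3/\sqrt{20})\,\varepsilon\le14\varepsilon .
\]
The cost bound follows from the stage lengths.

For the corollary, take $M\asymp\varepsilon^{-2s/(s+2)}$ if $\Lambda=1$, which gives $\Theta=\tilde O(\varepsilon^{-1}+\varepsilon^{-2s/(s+2)})$. Take $M\asymp\varepsilon^{-2s/(s+4)}$ if $\Lambda>1$, which gives $\Theta=\tilde O(\varepsilon^{-(2s+4)/(s+4)})$. Solving for $\varepsilon$ gives the two rates. For a finite group take $M=\max\{N,8\}$ and $e_M=0$.
\end{proof}

\section{Lower Bounds}

Let $G$ act orthogonally on $\R^p$, fix $u^\star\in\R^p$, and let $\mathcal O$ be its orbit. This is a compact submanifold, and we write $s$ for its dimension. On images $x=(u,v)\in\R^p\times\R^{d'}$, let $G$ act on $u$ alone.

We drop the terms $f_i$ and $h$, set $\lambda=1$, and let $g$ be the indicator of $\{u^\star\}\times\R^{d'}$. This is an inpainting problem in which $u$ is observed and $v$ is missing. For $s\ge1$ it satisfies Definition~\ref{dim}, with $\Omega$ independent of $d'$. The residual at $(u^\star,v)$ is the distance from $v$ to the second component of $\bD(u^\star,v)$. It is infinite when $u\ne u^\star$.

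Let $\mathcal C(\Lambda)$ be the class of $\Lambda$-Lipschitz denoisers for which $\bD$ is nonexpansive and a solution lies within distance $1$ of $(u^\star,0)$. An algorithm knows everything except $\D$. It may be randomized, and may evaluate $\D$ adaptively at arbitrary points.

\begin{theorem}\label{lower}
Let $s\ge1$ and $\Lambda>1$. There is $\gamma>0$, depending only on $\mathcal O$ and $\Lambda$, such that the following holds for every $K\ge1$ and all sufficiently large $d'$. Any algorithm that makes at most $K$ calls in expectation on each instance has
\[
\sup_{\D\in\mathcal C(1)}\E\Res\ge\gamma K^{-\frac12-\frac1{\max\{s,2\}}},\qquad
\sup_{\D\in\mathcal C(\Lambda)}\E\Res\ge\gamma K^{-\frac12-\frac1{s+2}} .
\]
Suppose instead that $G$ has order $N\le K$ and acts by its regular representation, with $u^\star$ a basis vector. Then the second supremum is at least $\gamma\sqrt N/K$, where $\gamma$ depends only on $\Lambda$.
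\end{theorem}

The last statement is in particular a lower bound for monotone finite sums in which \emph{every} component is Lipschitz with the same constant. The $\sqrt N$ bounds of \citet{hxz} control the Lipschitz constants only in mean square, and restrict the algorithm to linear spans. Our instance avoids rare components with large constants by branching on a tree. Confining the noise to the current frontier is an idea of \citet{arjevani}, and the random embedding follows \citet{ws}. The $1/K$ bound for a single nonexpansive map is known for deterministic methods \citep{parkryu}.

\begin{proof}
An algorithm exceeds $4K$ calls with probability at most $1/4$. After changing $\gamma$, it therefore suffices to treat integers $K\ge16$ and deterministic algorithms with at most $K$ calls. We construct a random instance on which any such algorithm has the stated residual with probability at least $1/2$.

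\emph{Step 1: bumps on the orbit.} The substitution $\D\mapsto\D(t\,\cdot)/t$ preserves Lipschitz constants and divides distances and residuals by $t$. We may thus dilate $\mathcal O$ until the nearest-point map onto it is single-valued and Lipschitz within distance $2$. This map is equivariant. Define the invariant functions
\[
\theta(u)=\min\{\pi/2,\operatorname{dist}(u,\mathcal O)\},\qquad \phi(u)=\cos\theta(u).
\]
For every $N$ there is a map $\psi:\R^p\to\R^N$, with at most one nonzero coordinate at each point, such that
\begin{equation}\label{bumps}
\int_G\psi_j(\T_ru)\,dr=\frac{\phi(u)}N,\qquad \|\psi(u)\|\le C_0,\qquad \operatorname{Lip}\psi\le C_0N^{1/s},
\end{equation}
where $C_0\ge1$ depends only on $\mathcal O$.

To construct it, note that small balls of radius $\varrho$ in $\mathcal O$ have invariant measure comparable to $\varrho^s$. So there are $N$ points $u_j\in\mathcal O$ at mutual distance at least $2\varrho$, with $\varrho\asymp N^{-1/s}$. The tents $(1-\|\cdot-u_j\|/\varrho)_+$ have a common mean on $\mathcal O$, of order $1/N$. Normalize this mean to $1/N$, compose with the nearest-point map, and multiply by $\phi$.

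For the regular representation, dilate by $4$, list the orbit as $u_1,\dots,u_N$, and take $\psi_j(u)=\cos\min\{\pi/2,\|u-u_j\|\}$. Then \eqref{bumps} holds with $C_0=2$ and with $N^{1/s}$ replaced by $1$. We keep this convention for the finite case below.

\emph{Step 2: the integration bound.} This step is the argument of \citet{bakhvalov}. Take $N=2K$, independent uniform signs $\varsigma_j$ and a unit vector $v_0$. Let
\[
\D(u,v)=\Big(0,\ \frac{1}{2C_0N^{1/s}}\sum_j\varsigma_j\psi_j(u)\,v_0\Big).
\]
The vectors $\psi(u)$ and $\psi(u')$ differ in at most two coordinates, so $\D\in\mathcal C(1)$. Each call reveals at most one sign, and hence $m\ge K$ signs remain unseen. Their sum has atoms of mass at most $1/\sqrt m$, spaced $2$ apart. It therefore lies farther than $\sqrt m/4$ from any given number with probability at least $1/2$. On that event,
\begin{equation}\label{integ}
\Res\ge\frac{\sqrt K}{8C_0N^{1+1/s}}\asymp K^{-1/2-1/s}.
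\end{equation}

\emph{Step 3: the tree.} Let $H\ge4$ be an integer, and suppose that $b:=(H+1)^{-1/2}$ satisfies $bN^{1/s}\le1$. Let $\mathcal W$ be the set of words of length at most $H$ in $N$ letters, and let $(\mathbf e_\omega)$ be the standard basis of $\R^{\mathcal W}$. For $q\in\R^{\mathcal W}$, write $q_t$ and $q_{\ge t}$ for its parts on words of length exactly $t$ and at least $t$.

Define $U_j\mathbf e_\omega=\mathbf e_{\omega j}$ for $|\omega|<H$, and $U_j\mathbf e_\omega=0$ for $|\omega|=H$. These truncated Fock space creation operators have orthogonal ranges, so $\|\sum_ja_jU_j\|\le\|a\|$. In particular $U:=N^{-1/2}\sum_jU_j$ has norm at most $1$.

Let $q^\star_\omega=bN^{-|\omega|/2}$. Then $\|q^\star_t\|=b$, $\|q^\star\|=1$ and $q^\star=b\mathbf e_\emptyset+Uq^\star$. For $\mu\in(0,1]$, the map
\[
\Gamma(q)=(1-\mu)q+\mu(b\mathbf e_\emptyset+Uq)
\]
is nonexpansive and sends the box $[0,q^\star]$ into itself.

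We also need a map that extracts the deepest part of $q$:
\[
P(q)_t=\vartheta_t(q)\,q_t,\qquad \vartheta_t(q)=\operatorname{median}\{0,\ 2-\|q_{\ge t}\|/(2b),\ 1\}.
\]
It satisfies $P(q)_t=q_t$ whenever $\|q_{\ge t}\|\le2b$. The levels with $\vartheta_t(q)>0$ together carry norm at most $4b$, so $\|P(q)\|\le4b$.

The map $P$ is also $4$-Lipschitz. At a level where $\vartheta_t(q)\ge\vartheta_t(q')$, write
\[
P(q)_t-P(q')_t=\vartheta_t(q')(q_t-q'_t)+(\vartheta_t(q)-\vartheta_t(q'))\,q_t,
\]
and exchange $q$ and $q'$ at the other levels. The first terms have total norm at most $\|q-q'\|$. Since $|\vartheta_t(q)-\vartheta_t(q')|\le\|q-q'\|/(2b)$, the second terms have total norm at most $2\sqrt2\|q-q'\|$.

\emph{Step 4: the denoiser.} Let $V:\R^{\mathcal W}\to\R^{d'}$ be a uniformly random linear isometry, and let $\Pi$ be the projection onto the ball of radius $2$. Put $\delta=\mu b^2/(4\sqrt{|\mathcal W|})$, and define the nonexpansive clipping map $C(q)_\omega=\operatorname{median}\{0,q_\omega-\delta,q^\star_\omega\}$. With $q=C(V^T\Pi v)\in[0,q^\star]$, set
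\[
\D(u,v)=\big(0,\ V[\phi(u)\Gamma(q)+\Xi(u,q)]\big),\qquad
\Xi(u,q)=\mu\Big(\sqrt N\sum_j\psi_j(u)U_j-\phi(u)U\Big)P(q).
\]
By \eqref{bumps}, $\Xi$ averages to zero over $G$. Hence $\bD(u,v)=(0,\phi(u)V\Gamma(q))$.

This map is nonexpansive. Indeed $\|\Gamma(q)\|\le1$, so along a segment its speed is almost everywhere at most
\[
\|\dot u\|\sin\theta+\|\dot v\|\cos\theta\le\|(\dot u,\dot v)\|.
\]
Brouwer's theorem gives a solution with $\|v\|\le1$. By \eqref{bumps} and the bounds on $P$,
\[
\operatorname{Lip}\Xi\le2C_0\mu\sqrt N\,(4+4bN^{1/s})\le16C_0\mu\sqrt N .
\]
Thus $\D\in\mathcal C(\Lambda)$ for $\mu=\min\{1,\Lambda-1\}/(16C_0\sqrt N)$.

\emph{Step 5: undiscovered words cannot be guessed.} Consider a modified oracle which maintains sets of discovered words, starting from $\mathcal A_0=\{\emptyset\}$. At call $k$ it first sets the entries of $q$ outside $\mathcal A_{k-1}$ to zero. It then answers by the formula for $\D$, and adds the support of $\phi\Gamma+\Xi$ to $\mathcal A_{k-1}$ to form $\mathcal A_k$.

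The set $\mathcal A_k$ is determined by the columns of $V$ indexed by $\mathcal A_{k-1}$, and the answer by those indexed by $\mathcal A_k$. Given the discovered columns, each other column is therefore uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, its inner product with the next vector $\Pi v$ exceeds $\delta$ with probability at most $4/(\delta^2(d'-|\mathcal W|))$.

Take a union bound over all words, all $K$ calls and the output. For large $d'$, with probability at least $1/2$ none of these inner products exceeds $\delta$. On this event the true and modified runs coincide, and the vector $q$ associated with the output is supported on $\mathcal A_K$.

\emph{Step 6: discovery is slow.} Let $\nu_{k,t}\in[0,1]$ be the fraction of words of length $t$ that lie in $\mathcal A_k$. Define the weight
\[
W_k=\sum_{\omega\in\mathcal A_k}(2/N)^{|\omega|}=\sum_t2^t\nu_{k,t}.
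\]
The vector computed at call $k$ can be rewritten as
\[
\phi(u)\big[(1-\mu)q+\mu b\mathbf e_\emptyset\big]+\mu\sqrt N\sum_j\psi_j(u)U_jP(q)+\mu\phi(u)U(q-P(q)).
\]
The first term discovers nothing. The second appends one fixed letter to words already discovered, so it adds weight at most $(2/N)W_{k-1}$.

The third term can discover words of length $t+1$ only if $\|q_{\ge t}\|>2b$. As $0\le q\le q^\star$, this requires $\sum_{t'\ge t}\nu_{k-1,t'}>4$, and hence
\[
W_k\ge W_{k-1}\ge(1+2+4+8)\,2^t.
\]
All words of length at most $t+1$ together weigh less than $4\cdot2^t$. Apply this to the largest such $t$ in the first $k$ calls. It shows that the third terms of all these calls contribute a total weight of at most $\frac4{15}W_k$. Therefore
\[
W_k\le1+\frac2N\sum_{l<k}W_l+\frac4{15}W_k,\qquad\text{so}\qquad W_k\le2+\frac4N\sum_{l<k}W_l .
\]
Induction gives $W_k\le2(1+4/N)^k$. If $K\le NH/12$, we conclude that $\nu_{K,H}\le2(e^{1/3}/2)^H\le1/2$.

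\emph{Step 7: the residual.} Assume $K\le NH/12$ and the event of Step 5. Let $(u^\star,v)$ be the output, with associated vector $q$. Since $U^Tq^\star=q^\star-q^\star_H$,
\[
\|\Gamma(q)-q\|\ge\la q^\star,\Gamma(q)-q\ra=\mu\big(b^2-\la q^\star_H,q_H\ra\big)\ge\mu b^2(1-\nu_{K,H})\ge\mu b^2/2 .
\]
Suppose that $\Res=\|v-V\Gamma(q)\|\le1$. Then $\Pi v=v$, and so $\|q-C(\Gamma(q))\|\le\Res$. Since $\Gamma(q)$ lies in the box, $\|C(\Gamma(q))-\Gamma(q)\|\le\delta\sqrt{|\mathcal W|}=\mu b^2/4$. It follows that
\begin{equation}\label{tree}
\Res\ge\frac{\mu}{4(H+1)} .
\end{equation}
This also holds trivially if $\Res>1$.

\emph{Step 8: parameters.} For $\mathcal C(\Lambda)$, take $N=\lceil(12K)^{s/(s+2)}\rceil$ and $H=\lceil N^{2/s}\rceil+3$. The bound \eqref{tree} then has order $N^{-1/2-2/s}\asymp K^{-1/2-1/(s+2)}$. For the finite group, take $H=\lceil12K/N\rceil$, which gives order $\sqrt N/K$.

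For $\mathcal C(1)$, take $N=1$, $\psi_1=\phi$, $\mu=1$ and $H=12K$. Then $\Xi=0$, so $\D$ is nonexpansive, and \eqref{tree} has order $1/K$. Together with \eqref{integ}, this proves the first claim.
\end{proof}

The construction explains the exponent $s+2$. At resolution $b$ the orbit has about $b^{-s}$ cells, and the path to the solution has about $b^{-2}$ orthogonal increments. With an expansive denoiser, each increment costs on average a number of calls proportional to the number of cells.

\section{Application to Tomography}

Let $G$ be the group of planar rotations, acting on polynomial images of degree at most $\ell$ on the unit disc, with the $L^2$ norm. We quantize by rounding the angle to a multiple of $2\pi/M$. The integral in \eqref{quad} is then a single angular blur, applied to the mean of the $M$ images $\D_{2\pi j/M}(w)$.

A rotation by the angle $r$ satisfies $\|\T_rx-x\|\le\ell|r|\,\|x\|$. So $s=1$ whenever $\operatorname{dom}g$ is bounded, as it is under a box constraint. In this case $\Omega$ grows with the resolution $\ell$.

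Images with edges admit a bound independent of the resolution. Suppose that $g$ enforces $0\le x\le1$ and $\operatorname{TV}(x)\le V_0$. Then
\[
\|\T_rx-x\|_2^2\le\|\T_rx-x\|_\infty\|\T_rx-x\|_1\le|r|V_0,
\]
so $e_M^2\le\pi V_0/M$ and $s=2$. The same inequality gives $s=4$ for translations of periodic planar images. Corollary~\ref{cor} yields the following rates, up to logarithms.

\begin{center}
\begin{tabular}{lccc}
\hline
Transformations and images & $s$ & $\D$ nonexpansive & only $\bD$ nonexpansive\\
\hline
Rotations, fixed resolution & 1 & $K^{-1}$ & $K^{-5/6}$\\
Rotations, bounded variation & 2 & $K^{-1}$ & $K^{-3/4}$\\
Translations, bounded variation & 4 & $K^{-3/4}$ & $K^{-2/3}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

We have determined the optimal dimension-free convergence exponents of eRED for convex three-composite problems, when the averaged denoiser is nonexpansive and the orbit dimension is an integer. A variance-reduced form of TOS-SPDHG-eRED attains them up to logarithms, without requiring the denoiser to be a gradient.

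The results have three limitations. We count denoiser calls and primal-dual iterations, and treat the quantizer and the linear maps in \eqref{quad} as available. The tree instances need an image dimension that is exponential in a power of $K$, so they do not exclude faster rates in a fixed dimension. Finally, nonexpansiveness of $\bD$ remains a hypothesis on the trained network, and we have not tested the algorithm numerically.

\end{document}
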